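# A short convergence proof for the dual subgradient method with averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given for the theorem of Nesterov and Shikhman on the dual subgradient method with averaging. The setting is concave maximization over a compact convex set, subject to linear inequalities satisfying the Slater condition. The main estimate is obtained by adding three one-step inequalities, one for each term of the penalized primal-dual gap. No estimate sequence, regret bound or optimality condition is needed, and the original constants are retained. The iterates approach the primal-dual solution set if the parameters vanish and have a divergent sum. For parameters proportional to $1/\sqrt{t+1}$, both objective errors and the constraint violation are $O(1/\sqrt{t+1})$. The same proof covers resource allocation with convex consumption of resources.

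**Keywords:** convex programming, dual subgradient methods, last-iterate convergence, averaging, resource allocation

## 1 Introduction

Dual subgradient methods coordinate agents who share limited resources. Prices are announced, the agents respond optimally, and the prices are corrected according to the excess demand. Classical guarantees concern averages computed on the side, while the announced prices may keep oscillating. In [10], Nesterov and Shikhman build the averaging into the iteration, following their quasi-monotone scheme [9]. Their main result, Theorem 1 of [10], bounds a penalized primal-dual gap at every iteration and deduces convergence of the whole sequence.

The purpose of this paper is to prove that theorem directly from the update rules. The penalized gap consists of the dual objective, the negative primal objective and a quadratic penalty. We estimate the change of each term during one iteration. The first estimate holds because the Lagrangian is affine in the prices, the second is concavity, and the third is the expansion of a square. When the three are added, everything cancels except the error term of the theorem.

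Two other routes to estimates of this kind are known to us. In [10], the dual objective is compared with the minimum of a regularized linear model. The comparison is carried through an induction which uses the optimality condition and the strong convexity of that model. A separate argument, based on Lagrange multiplier conditions and strong duality, gives the lower bound. The second route is modular. In [6], the error of a distributed double averaging method is reduced to the regret of its forecasts, and the regret is bounded by the dual averaging theorem of [8]. The reduction is available for arbitrary online algorithms in [3], and is combined with follow-the-regularized-leader in [5]. This route needs the regret theorem, whose usual proof analyzes the same regularized models. To reach the primal-dual gap, it also needs an optimization over the comparison point. In the proof below, one squaring replaces both of these steps.

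The individual ingredients are not new. Our estimate for the dual objective is a one-step form of the reduction in [3, 6], and the cancellation behind it is already present in [9, 10]. Squaring the positive part of an accumulated vector is the device of Blackwell's approachability theorem [1] and of regret matching [4]. It also underlies the drift-plus-penalty analysis in [7]. One-step recursions for a duality gap are known for conditional gradient methods [11], and for a two-average method under smoothness and strong convexity [12], see also [2]. Our contribution is the observation that the penalized gap of [10] obeys such a recursion itself, so that no auxiliary model is required. We are not aware of an earlier proof of the theorem in this form.

Section 2 states the method and derives the theorem from three lemmas. Section 3 treats resource allocation with convex consumption. The two estimates of the gap are proved in the Appendix. No result from the cited papers is used in the proofs.

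We keep the notation of [10]. For vectors, inequalities, the product $v\circ w$, the square $v^2$, the reciprocal $1/v$ and the positive part $v_+$ are understood coordinatewise, and $v_+^2$ means $(v_+)^2$. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and weights $d\in\mathbb R^m_{++}$, and put

$$
\|v\|_{2,d}=\sqrt{\langle d,v^2\rangle},\qquad 
\|v\|_{\infty,d}=\max_j d^{(j)}|v^{(j)}|,\qquad 
\|A\|_{2,d}=\max_{\|x\|\le 1}\|Ax\|_{2,d}.
$$

## 2 Convergence of the method with averaging

Let $X\subset\mathbb R^n$ be convex and compact, and let $f$ be concave on $\mathbb R^n$, hence continuous. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, write $g(x)=Ax-b$. The primal problem is

$$
f^*=\max_{x\in X}\,\{f(x)\mid g(x)\le 0\}. \tag{1}
$$

Its Lagrangian and its dual objective are

$$
L(x,p)=f(x)-\langle p,g(x)\rangle,\qquad \Psi(p)=\max_{x\in X}L(x,p).
$$

By $x(p)$ we denote an arbitrary maximizer in the definition of $\Psi(p)$. The function $\Psi$ is finite and convex, hence continuous. The dual problem is

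$$
\Psi^*=\min_{p\in\mathbb R^m_+}\Psi(p). \tag{2}
$$

The solution sets of (1) and (2) are $X^*$ and $P^*$. The following is assumed throughout this section.

**Assumption 1 (Slater condition)** *Some $\bar x\in X$ satisfies $g(\bar x)<0$.*

Since $\Psi(p)\ge f(\bar x)-\langle p,g(\bar x)\rangle$, the sublevel sets of $\Psi$ in $\mathbb R^m_+$ are compact. In particular, $P^*$ is nonempty and compact. Weak duality, $f^*\le\Psi^*$, is immediate from the definitions.

The method uses parameters $\gamma[t]\in\mathbb R^m_+$, $t\ge0$, where $\gamma[0]>0$ so that the divisions below are defined. Put

$$
S[t]=\sum_{r=0}^t\gamma[r],\qquad S[-1]=\gamma[0],\qquad \Gamma[t]=\frac{S[t]}{t+1}.
$$

> **Dual Subgradient Method with Averaging (DSMA)** [10]
>
> Start from $p[0]=p^+[0]=0$. For $t=0,1,\dots$ compute:
>
> 1. the primal iterate $\;x[t]=\dfrac1{t+1}\displaystyle\sum_{r=0}^t x(p[r])$;
> 2. the forecast $\;p^+[t+1]=\dfrac1{\Gamma[t]}\circ g(x[t])_+$;
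> 3. the dual iterate $\;p[t+1]=\dfrac1{t+2}\displaystyle\sum_{r=0}^{t+1}p^+[r]$.

Clearly, $x[t]\in X$ and $p[t]\ge0$. We study the penalized gap

$$
E[t]=\Psi(p[t])-f(x[t])+Q[t],\qquad Q[t]=\frac12\left\langle\frac1{\Gamma[t]},\,g(x[t])_+^2\right\rangle,
$$

and the constraint violation $V[t]=\|g(x[t])_+\|_{2,d}$. The bounds involve two control sequences,

$$
\kappa[t]=\|\Gamma[t]\|_{\infty,d},\qquad 
\Delta[t]=\frac1{t+1}\sum_{r=0}^t\left\|\frac1{S[r-1]}\right\|_{\infty,\frac1d},
$$

and the constants of [10],

$$
C_1=\frac12\Big(\|A\|_{2,d}\max_{x\in X}\|x\|+\|b\|_{2,d}\Big)^2,\qquad 
C_2=\frac12R^2,\quad\text{where } R=\min_{p^*\in P^*}\|p^*\|_{2,\frac1d}.
$$

By the triangle inequality, $\frac12\|g(x)\|_{2,d}^2\le C_1$ on $X$.

**Lemma 1 (Upper bound)** *For all $t\ge0$, the iterates of DSMA satisfy $E[t]\le C_1\Delta[t]$.*

**Lemma 2 (Lower bound)** *For all $t\ge0$, the iterates of DSMA satisfy $f(x[t])\le\Psi^*+RV[t]$ and*

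$$
E[t]\;\ge\;\Psi(p[t])-\Psi^*+\frac{V[t]^2}{2\kappa[t]}-RV[t]\;\ge\;\Psi(p[t])-\Psi^*-C_2\kappa[t]. \tag{3}
$$

Both lemmas are proved in the Appendix. We next recall from [10] the class of parameters for which the control sequences vanish.

**Definition 1 (Admissible parameters)** *The parameters are admissible if $\gamma[t]\to0$ and $S[t]\to\infty$ in every coordinate.*

**Lemma 3 (Control sequences)** *For admissible parameters, $\kappa[t]\to0$ and $\Delta[t]\to0$. For $\gamma[t]=c/\sqrt{t+1}$ with $c\in\mathbb R^m_{++}$, both sequences are $O(1/\sqrt{t+1})$. No choice of parameters makes both of them $o(1/\sqrt{t+1})$.*

**Proof:**
Both $\Gamma[t]$ and $\Delta[t]$ are arithmetic means of sequences tending to zero, which gives the first claim. For the second, use $\sqrt k\le\sum_{r=1}^k r^{-1/2}\le2\sqrt k$ to get

$$
\kappa[t]\le\frac{2}{\sqrt{t+1}}\,\|c\|_{\infty,d},\qquad 
\Delta[t]\le\frac{1+2\sqrt t}{t+1}\left\|\frac1c\right\|_{\infty,\frac1d}.
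$$

Finally, $S[r-1]\le S[t]$ for $0\le r\le t$, so that $\kappa[t]\Delta[t]\ge\frac1{t+1}$ for any parameters. □

We can now state Theorem 1 of [10], supplemented by separate bounds for the three errors.

**Theorem 1 (Convergence of DSMA)** *Let Assumption 1 hold, and let $(x[t],p[t])$ be generated by DSMA. Then, for all $t\ge0$,*

$$
\Psi(p[t])-\Psi^*-C_2\|\Gamma[t]\|_{\infty,d}\;\le\;\Psi(p[t])-f(x[t])+\left\langle\frac1{\Gamma[t]},\frac12(Ax[t]-b)_+^2\right\rangle\;\le\;C_1\Delta[t], \tag{4}
$$

*and*

$$
\begin{gathered}
0\le\Psi(p[t])-\Psi^*\le C_1\Delta[t]+C_2\kappa[t],\\
V[t]\le 2R\kappa[t]+\sqrt{2C_1\kappa[t]\Delta[t]},\\
-C_1\Delta[t]\le f(x[t])-\Psi^*\le RV[t].
\end{gathered}\tag{5}
$$

*Moreover, $f^*=\Psi^*$. For admissible parameters, the distance from $(x[t],p[t])$ to $X^*\times P^*$ tends to zero. For $\gamma[t]=c/\sqrt{t+1}$ with $c\in\mathbb R^m_{++}$, the quantities $|E[t]|$, $\Psi(p[t])-\Psi^*$, $|f(x[t])-f^*|$ and $V[t]$ are all $O(1/\sqrt{t+1})$.*

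**Proof:**
Lemmas 1 and 2 give (4), and hence the first line of (5). As $\Psi(p[t])\ge\Psi^*$, they also give

$$
\frac{V[t]^2}{2\kappa[t]}-RV[t]\le C_1\Delta[t].
$$

Solving this quadratic inequality yields the second line. In the third line, the left inequality follows from $\Psi^*-f(x[t])\le E[t]$, and the right one is in Lemma 2.

Now take admissible parameters. By (5) and Lemma 3,

$$
\Psi(p[t])\to\Psi^*,\qquad V[t]\to0,\qquad f(x[t])\to\Psi^*.
$$

The sequence $(x[t],p[t])$ is bounded, because $X$ and the sublevel sets of $\Psi$ in $\mathbb R^m_+$ are compact. By continuity, each of its limit points $(\hat x,\hat p)$ satisfies $\hat p\in P^*$, $g(\hat x)\le0$ and $f(\hat x)=\Psi^*$. Weak duality then forces $f^*=\Psi^*$ and $\hat x\in X^*$. Thus the distance to $X^*\times P^*$ tends to zero. The rates follow by inserting Lemma 3 into (4) and (5). □

**Remark 1 (Meaning of the rate)** The rate in Theorem 1 of [10] is the one delivered by (4) for suitably chosen parameters, and this is the rate proved above. It holds neither for all admissible parameters nor for the distance to the solution set. To see this, take

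$$
X=[-1,1],\qquad f(x)=x-\tfrac34|x|^{4/3},\qquad g(x)=x.
$$

For $p\in[0,2]$ we have $x(p)=(1-p)^3$ and $\Psi(p)=\frac14(1-p)^4$. Hence $p[t]\to1$ for admissible parameters, and so the forecasts

$$
p^+[t+1]=\frac{(x[t])_+}{\Gamma[t]}=\frac1{S[t]}\Big(\sum_{r=0}^t x(p[r])\Big)_+
$$

cannot tend to zero. For $\gamma[t]=(t+1)^{-1/4}$, the first expression shows that the violation $(x[t])_+$ is not $O(1/\sqrt{t+1})$. For any admissible parameters, $|p[t]-1|=O(1/\sqrt{t+1})$ would keep the sum in the second expression bounded, and the forecasts would tend to zero. So this bound on the distance fails.

## 3 Resource allocation with convex consumption

Consider $I$ producers sharing a stock $b\in\mathbb R^m$ of resources:

$$
\max_{x_i\in X_i,\ i=1,\dots,I}\ \sum_{i=1}^I f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^I a_i(x_i)\le b. \tag{6}
$$

The production sets $X_i\subset\mathbb R^n$ are convex and compact, and the profits $f_i$ are concave on $\mathbb R^n$. The consumption maps $a_i:\mathbb R^n\to\mathbb R^m$ have convex components. The linear case $a_i(x_i)=A_ix_i$ is the resource management problem of [10]. Nonlinear coupling constraints are treated in [6] by distributed double averaging of dual subgradients.

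Put $X=X_1\times\dots\times X_I$, $f(x)=\sum_i f_i(x_i)$ and $g(x)=\sum_i a_i(x_i)-b$, and run DSMA with this $g$. Each producer maximizes $f_i(x_i)-\langle p[t],a_i(x_i)\rangle$ over $X_i$ and implements the average $x_i[t]$ of the responses found so far. A manager updates the prices using only the excess demand $g(x[t])$ of the implemented plans.

**Theorem 2 (Convergence of resource allocation)** *Suppose that $g(\bar x)<0$ for some $\bar x\in X$. Then Theorem 1 holds for problem (6), with $g(x[t])$ in place of $Ax[t]-b$ and with $C_1=\frac12\max_{x\in X}\|g(x)\|_{2,d}^2$.*

**Proof:**
Besides the Slater condition, the proofs use three properties of $g$: its continuity, the bound $\frac12\|g\|_{2,d}^2\le C_1$ on $X$, and inequality (10) below. The bound holds by the choice of $C_1$. The other two follow from convexity of the components of $g$. □

## Appendix

**Proof of Lemma 1:**

Fix $t\ge0$. For $t=0$, all terms carrying the factor $t$ are read as zero. Abbreviate

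$$
u=x(p[t]),\qquad q=p^+[t],\qquad s=S[t-1],\qquad w=t\,g(x[t-1])_+ .
$$

The rules of DSMA say that

$$
(t+1)x[t]=t\,x[t-1]+u,\qquad (t+1)p[t]=t\,p[t-1]+q,\qquad q=\frac1s\circ w. \tag{7}
$$

*Dual objective.* We have $\Psi(p[t])=L(u,p[t])$, and $L(u,\cdot)$ is affine and bounded above by $\Psi$. Therefore

$$
(t+1)\Psi(p[t])=t\,L(u,p[t-1])+L(u,q)\le t\,\Psi(p[t-1])+f(u)-\langle q,g(u)\rangle. \tag{8}
$$

*Primal objective.* By concavity,

$$
-(t+1)f(x[t])\le-t\,f(x[t-1])-f(u). \tag{9}
$$

*Penalty.* By (7),

$$
(t+1)\,g(x[t])\le t\,g(x[t-1])+g(u)\le w+g(u). \tag{10}
$$

For real numbers, $\alpha\le\beta$ implies $\alpha_+^2\le\beta^2$. Since also $S[t]\ge s$, we get

$$
\begin{aligned}
(t+1)Q[t]&=\frac12\Big\langle\frac1{S[t]},\big((t+1)g(x[t])\big)_+^2\Big\rangle
\le\frac12\Big\langle\frac1s,\big(w+g(u)\big)^2\Big\rangle\\
&=t\,Q[t-1]+\langle q,g(u)\rangle+\frac12\Big\langle\frac1s,g(u)^2\Big\rangle .
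\end{aligned}\tag{11}
$$

Add (8), (9) and (11). The terms $f(u)$ and $\langle q,g(u)\rangle$ cancel, leaving

$$
(t+1)E[t]-t\,E[t-1]\le\frac12\Big\langle\frac1s,g(u)^2\Big\rangle\le C_1\left\|\frac1{S[t-1]}\right\|_{\infty,\frac1d}.
$$

Summation over the iterations $0,\dots,t$ gives $(t+1)E[t]\le C_1(t+1)\Delta[t]$. □

**Proof of Lemma 2:**

Choose $p^*\in P^*$ with $\|p^*\|_{2,\frac1d}=R$. From $L(x[t],p^*)\le\Psi^*$, $p^*\ge0$ and the Cauchy–Schwarz inequality,

$$
f(x[t])\le\Psi^*+\langle p^*,g(x[t])_+\rangle\le\Psi^*+RV[t].
$$

Since $1/\Gamma[t]\ge d/\kappa[t]$, we have $Q[t]\ge V[t]^2/(2\kappa[t])$. These two estimates give the first inequality in (3). The second is equivalent to $(V[t]-R\kappa[t])^2\ge0$. □

## References

[1] BLACKWELL, D., *An analog of the minimax theorem for vector payoffs*, Pacific Journal of Mathematics, Vol. 6, pp. 1-8, 1956.

[2] BURNS, M. X., LIANG, J., *Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging*, arXiv:2604.18321, 2026.

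[3] CUTKOSKY, A., *Anytime online-to-batch conversions, optimism, and acceleration*, arXiv:1903.00974, 2019.

[4] HART, S., MAS-COLELL, A., *A simple adaptive procedure leading to correlated equilibrium*, Econometrica, Vol. 68, pp. 1127-1150, 2000.

[5] LI, X., LIU, M., ORABONA, F., *On the last iterate convergence of momentum methods*, arXiv:2102.07002, 2021.

[6] LIU, C., LI, H., SHI, Y., *A unitary distributed subgradient method for multi-agent optimization with different coupling sources*, Automatica, Vol. 114, 2020; arXiv:1809.06008.

[7] NEELY, M. J., *A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs*, arXiv:1412.0791, 2014.

[8] NESTEROV, YU., *Primal-dual subgradient methods for convex problems*, Mathematical Programming, Vol. 120, pp. 221-259, 2009.

[9] NESTEROV, YU., SHIKHMAN, V., *Quasi-monotone subgradient methods for nonsmooth convex minimization*, Journal of Optimization Theory and Applications, Vol. 165, pp. 917-940, 2015.

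[10] NESTEROV, YU., SHIKHMAN, V., *Dual subgradient method with averaging for optimal resource allocation*, CORE Discussion Paper 2017/13, 2017; European Journal of Operational Research, Vol. 270, pp. 907-916, 2018. Theorem numbers refer to the discussion paper.

[11] PEÑA, J., *Affine invariant convergence rates of the conditional gradient method*, arXiv:2112.06727, 2021.

[12] ZHAO, R., ZHU, Q., *A generalized Frank-Wolfe method with "dual averaging" for strongly convex composite optimization*, Optimization Letters, Vol. 17, 2023.
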